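# Sharp Limits on Energy Harvesting in Harmonically Forced Oscillators under a Budget of Regenerative Braking Events

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much energy a limited number of ideal regenerative braking events can add to passive harvesting in an underdamped, harmonically forced linear oscillator. Let $G$ be the largest infinite-horizon gain of one event applied in steady state, and let $\phi$ be the passive phase lag. Then $N$ events gain at most $(2N-\cos^2\phi)G$. For $N\ge2$ and off resonance, the optimal gain is asymptotic to $(2N-1)G$ as damping vanishes if and only if the frequency ratio is not a ratio of two odd integers. For sustained braking, a closed-form power bound is obtained for all schedules with a given average event rate. Complete braking at every zero crossing of the force is exactly optimal among schedules averaging at most two events per cycle, provided that damping is sufficiently small and the natural frequency is not $3,5,7,\dots$ times the forcing frequency. Finally, off resonance, the attainable fraction of the power bound is determined when damping vanishes and the event rate grows more slowly than the inverse damping. This fraction is one at irrational frequency ratios. At rational ratios it is smaller, and is given by an explicit formula.

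## I. Introduction

A lightly damped vibration harvester delivers little power away from resonance [1]. Semi-active methods reduce this loss by varying the dissipation in time. Examples include periodic damping [2], [3], damping laws derived from the maximum principle [4], latching [5], and prescribed sequences of damping impulses [6]. Each actuation causes wear and switching loss, so it is useful to know what a given number of actuations can achieve.

Kant [7] answered this question for one regenerative impulsive braking event. The best infinite-horizon gain, denoted here by $G$, is obtained by stopping the mass at a zero crossing of the force. Repeated events and the maximization of average power were left open. The difficulty is that each event changes the velocity available to all later events.

This paper addresses the repeated-event problem under a budget and obtains four results.

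1. Any $N$ events gain at most $(2N-\cos^2\phi)G$, where $\phi$ is the passive phase lag. For $N\ge2$ and off resonance, the optimum is asymptotic to $(2N-1)G$ as damping vanishes, except exactly when the frequency ratio is a ratio of two odd integers (Theorem 1).
2. A closed-form bound limits the power of every schedule with a given average event rate. Widening the half-power band by a factor $K$ requires a rate proportional to $K^2-1$ (Theorem 2).
3. For sufficiently small positive damping, complete braking at every zero crossing is exactly optimal under a budget of two events per cycle. The frequency ratios $1/3,1/5,\dots$ are excluded (Theorem 3).
4. Off resonance, for vanishing damping and rates that are large but small compared with the inverse damping, the power bound is asymptotically attained exactly at irrational frequency ratios. The shortfall at each rational ratio is computed (Theorem 4).

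Several ingredients come from earlier work. The upper bounds use storage functions in the sense of Willems [8]. The periodic orbit in Theorem 3 is computed by the periodic Green's function method of vibro-impact theory [9], which was recently applied to impact harvesters in [10]. The bursts in Theorem 4 imitate latching [5] with finitely many impulses. The closest analogue of Theorem 2 is the first-harmonic impedance analysis of synchronized piezoelectric circuits [11], [12], which treats specified families of periodic switching laws. To the author's knowledge, these works do not bound or optimize the harvest over all schedules with a prescribed number of events.

Section II states the problem, and Section III develops the energy relations used in the proofs. Section IV establishes the four theorems. Section V evaluates the formulas for the example of [7], and Section VI concludes.

## II. Problem Formulation

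Consider the oscillator

$$m\ddot x+c\dot x+kx=F(t),\qquad F(t)=F_0\sin\omega t \tag{1}$$

with positive parameters and $c^2<4mk$. Write $v=\dot x$ and define

$$\omega_n=\sqrt{k/m},\quad \Omega=\frac{\omega}{\omega_n},\quad a=\frac{c}{2m},\quad \omega_d=\sqrt{\omega_n^2-a^2},\quad S=S(\omega)=m\omega-\frac k\omega .$$

The passive steady state is $x_p=X\sin(\omega t-\phi)$, where $X\omega=F_0/\sqrt{c^2+S^2}$ and $\phi=\operatorname{atan2}(c,-S)$. Its average power is

$$P_{\rm pas}=\frac{cF_0^2}{2(c^2+S^2)} .$$

A *schedule* consists of times $0\le t_1<t_2<\cdots$, finitely many in each bounded interval, and ratios $\alpha_j\in[0,1]$. At $t_j$ the position is continuous and

$$v(t_j^+)=\alpha_jv(t_j^-),\qquad J_j\triangleq(1-\alpha_j)v(t_j^-).$$

An event is *complete* if $\alpha_j=0$. A feedback law generates a schedule along each trajectory, so the upper bounds below also apply to feedback.

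As in [7], the energy removed by both the brake and the damper is harvested:

$$W(T)=\sum_{t_j\le T}\frac m2(1-\alpha_j^2)v^2(t_j^-)+\int_0^Tcv^2\,dt=\int_0^TFv\,dt+E(0^-)-E(T^+), \tag{2}$$

where $E=(mv^2+kx^2)/2$.

For a finite schedule applied to the passive steady state, let $\Delta W_\infty$ be the limit as $T\to\infty$ of $W(T)$ minus the passively harvested energy. Let $G_N$ be its supremum over schedules with at most $N$ events. The single-event optimum of [7] is

$$G\triangleq G_1=mX^2\omega^2\cos^2\phi=\frac{mF_0^2S^2}{(c^2+S^2)^2}.$$

For a general schedule, let $N(T)$ count the events in $[0,T]$. Its *rate* is $\limsup N(T)/T$, and its *power* is $P=\limsup W(T)/T$. Let $P^\star(\nu)$ be the supremum of $P$ over all initial states and all schedules of rate at most $\nu$.

**Problem Statement:** Find upper bounds on $G_N$ and $P^\star(\nu)$, and determine when they can be reached.

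Theorems are stated in physical units. Section III and all proofs use units in which $m=k=1$, so that $\omega=\Omega$. Limits $c\to0$ are taken with $m,k,F_0,\omega$ fixed unless stated otherwise.

## III. Energy Relations for Repeated Braking

**Lemma 1.** *Fix the initial state and finitely many event times. Then $\int_0^TFv\,dt$ is maximized by ratios $\alpha_j\in\{0,1\}$. For the steady-state initial condition, the same holds for $\Delta W_\infty$.*

*Proof.* With the other ratios fixed, the trajectory is affine in $\alpha_j$, and so is the work. By (2) and the decay of the transient, $\Delta W_\infty=\int_0^\infty F(v-\dot x_p)\,dt$ is also affine in $\alpha_j$. Each ratio can therefore be moved in turn to an endpoint without decreasing the objective. ∎

**Lemma 2.** *Let $\eta$ be continuously differentiable and piecewise twice continuously differentiable. Put $s=\dot\eta$ and $H=\frac12(v-s)^2+\frac12(x-\eta)^2$. Between events,*

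$$Fv+\dot H=Fv+(v-s)(F-cv-\ddot\eta-\eta). \tag{3}$$

*The jump of $H$ at an event satisfies*

$$\Delta H_j\le s(t_j)J_j-\tfrac12J_j^2\le\tfrac12s^2(t_j), \tag{4}$$

*and the first inequality is an equality for a complete event.*

*Proof.* Equation (3) follows from (1). The jump equals $s(t_j)J_j-\frac12(1-\alpha_j^2)v^2(t_j^-)$, and $1-\alpha_j^2\ge(1-\alpha_j)^2$. ∎

Lemma 2 will be used through the identity

$$\int_{T_0}^{T_1}Fv\,dt=\int_{T_0}^{T_1}(Fv+\dot H)\,dt+\sum_j\Delta H_j+H(T_0)-H(T_1). \tag{5}$$

Since $H\ge0$ and $E\ge0$, upper bounds on the integrand and the jumps give an upper bound on $P$ through (2).

Next, let

$$h(t)=e^{-at}\Big(\cos\omega_dt-\frac a{\omega_d}\sin\omega_dt\Big),\qquad t\ge0,$$

be the velocity response to a unit impulse. Put $p(t)=\dot x_p(t)$ and $w(t)=p(-t)$. Starting from steady state,

$$v(t)=p(t)-\sum_{t_j<t}J_jh(t-t_j).$$

Because $p(t)=\int_0^\infty h(\tau)F(t-\tau)\,d\tau$ and $F$ is odd, we have $-\int_0^\infty h(\tau)F(t+\tau)\,d\tau=w(t)$. Hence

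$$\Delta W_\infty=\sum_jJ_jw(t_j),\qquad w(t)=X\omega\cos(\omega t+\phi). \tag{6}$$

For one event, (6) is the gain formula of [7].

## IV. Optimal Harvesting under an Event Budget

### A. Gain from Finitely Many Events

**Theorem 1.** *(a) For every $N\ge1$,*

$$G_N\le(2N-\cos^2\phi)\,G\le(2N-1)\,mX^2\omega^2 . \tag{7}$$

*(b) Let $N\ge2$ and $\Omega\ne1$. If $\Omega$ is not a ratio of two odd integers, then $G_N/G\to2N-1$ as $c\to0$. Otherwise $\limsup_{c\to0}G_N/G<2N-1$.*

*Proof.* (a) The bound increases with $N$ and is immediate for $N=1$. By Lemma 1, it suffices to consider exactly $N\ge2$ complete events. Write

$$\theta_j=\omega t_j,\quad p_j=p(t_j),\quad w_j=w(t_j),\quad s_j=p_j+w_j=2X\omega\cos\phi\cos\theta_j .$$

The transient energy $\frac12(v-p)^2+\frac12(x-x_p)^2$ starts at zero and does not increase between events. At $t_j$ it changes by $J_jp_j-J_j^2/2$. After the last event it is at least $p_N^2/2$. Therefore

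$$\sum_j\big(J_jp_j-\tfrac12J_j^2\big)-\tfrac12p_N^2\ge0 .$$

Adding this nonnegative quantity to (6), and using $s_j^2/2=2G\cos^2\theta_j$ and $J_1=p_1$, gives

$$\Delta W_\infty\le2NG-2G\sum_j\sin^2\theta_j-\frac{w_1^2+p_N^2}{2}-\frac12\sum_{j\ge2}(J_j-s_j)^2 .$$

The identity

$$\cos^2(\theta\pm\phi)+\cos^2\phi\,(1+\cos^2\phi)\sin^2\theta-\cos^4\phi=(\sin\phi\cos\phi\cos\theta\mp\sin\theta)^2$$

shows that $p_j^2$ and $w_j^2$ are both at least $G(\cos^2\phi-2\sin^2\theta_j)$. Thus

$$\Delta W_\infty\le(2N-\cos^2\phi)G-G\sum_j\sin^2\theta_j-\frac12\sum_{j\ge2}(J_j-s_j)^2 . \tag{8}$$

This proves the first inequality in (7). The second follows from $(2N-y)y\le2N-1$ for $0\le y\le1$.

(b) As $c\to0$, $\cos^2\phi\to1$, so $\limsup G_N/G\le2N-1$. Scale $x$, possibly by a negative factor, so that $p$ and $w$ tend to $\cos\omega t$. Then $G\to1$.

Fix an integer $\ell\ge1$ and brake completely at $t_j=j\ell\pi/\omega$ for $j=1,\dots,N$. The gain (6) is continuous at $c=0$, where it can be computed as follows. Put

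$$Z_j=(-1)^{j\ell}\big[(v-p)+i(x-x_p)\big](t_j^-),\qquad \beta=e^{2\pi i\ell\gamma},\qquad\gamma=\tfrac12(\omega^{-1}-1).$$

An event resets the real part of $Z_j$ to $-1$, and the following free motion multiplies the result by $\beta$. Hence

$$Z_1=0,\qquad Z_{j+1}=\beta(-1+i\operatorname{Im}Z_j),\qquad \lim_{c\to0}\Delta W_\infty=\sum_{j=1}^N(1+\operatorname{Re}Z_j).$$

The last expression is continuous in $\beta$ and equals $2N-1$ at $\beta=-1$. A suitable $\ell$ makes $\beta$ arbitrarily close to $-1$ unless $\gamma$ is rational with odd denominator. That exception occurs exactly when $\omega$ is a ratio of two odd integers. This proves the first assertion.

Now let $\omega$ be such a ratio, and suppose that gains tend to $2N-1$ along a sequence $c\to0$. By Lemma 1 and part (a), we may take exactly $N$ complete events. By (8), $\sin\theta_j\to0$ and $J_2-s_2\to0$. Thus

$$\tau\triangleq t_2-t_1=\ell\pi/\omega+o(1)$$

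for integers $\ell$ that may depend on $c$. Since $J_2-s_2=-p_1h(\tau)-w_2$, it follows that $(-1)^\ell h(\tau)\to-1$.

The estimate $|h(\tau)|\le e^{-a\tau}/\omega_d$ forces $a\tau\to0$. Consequently $(1-\omega_d)\tau\le a^2\tau\to0$, and $h(\tau)=\cos\tau+o(1)$. We obtain $\operatorname{Re}e^{2\pi i\ell\gamma}\to-1$. This is impossible, because $e^{2\pi i\ell\gamma}$ ranges over finitely many roots of unity of odd order. ∎

**Remark 1.** In the limiting optimal schedule, the first event gains $G$ and each later event gains $2G$. The transient left by one event doubles the velocity at the next.

### B. Average Power at a Given Event Rate

**Theorem 2.** *For every $\nu\ge0$,*

$$P^\star(\nu)\le\bar P(\nu)\triangleq\frac{F_0^2}{2}\left[c+\frac{S^2}{c+4m\nu}\right]^{-1}=P_{\rm pas}+\frac{2\nu G}{1+4m\nu c/(c^2+S^2)} . \tag{9}$$

*Consequently, the frequencies at which $P^\star(\nu)$ is at least half of the passive peak power $F_0^2/(2c)$ lie in an interval of width*

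$$B(\nu)=\frac{\sqrt{c(c+4m\nu)}}{m}. \tag{10}$$

*Proof.* Take $\eta=(A/\omega)\sin\omega t$ in Lemma 2, with $A$ constant. Then $\ddot\eta+\eta=-SA\sin\omega t$, and the right side of (3) becomes

$$-cv^2+v\big[(2F_0+SA)\sin\omega t+cA\cos\omega t\big]-A(F_0+SA)\sin\omega t\cos\omega t .$$

Maximize this expression over $v$ at each time and then average. By (4), each jump is at most $A^2/2$. Hence (2) and (5) give

$$P\le\frac{(2F_0+SA)^2+c^2A^2}{8c}+\frac{\nu A^2}{2}.$$

Choosing $A=-2F_0S/[S^2+c(c+4\nu)]$ gives the first form of (9). Subtracting $P_{\rm pas}$ gives the second.

Finally, $\bar P(\nu)\ge F_0^2/(4c)$ is equivalent to $S^2\le c(c+4m\nu)$. For any $b>0$, the set of positive frequencies with $|S(\omega)|\le b$ is an interval of length $b/m$. This proves (10). ∎

**Remark 2.** The passive half-power width is $c/m$. Widening it by a factor $K$ therefore requires

$$\nu\ge\frac{(K^2-1)c}{4m}.$$

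This holds even if the schedule is redesigned for each frequency.

### C. Exact Optimality of Zero-Crossing Braking

Let $\Theta=\pi/\omega$. *Zero-crossing braking* applies a complete event at every multiple of $\Theta$, and so has rate $\omega/\pi$. Define

$$\chi_n=\frac{4m\omega}{\pi}\,\frac{c}{c^2+S^2(n\omega)},\qquad \chi=\sum_{n=1,3,5,\dots}\chi_n .$$

**Theorem 3.** *(a) Under zero-crossing braking, all motions converge to one periodic motion, whose power is*

$$P_{\rm zc}=P_{\rm pas}+\frac\omega\pi\,\frac{2G}{1+\chi},\qquad \chi=\frac{\sinh a\Theta+(a/\omega_d)\sin\omega_d\Theta}{\cosh a\Theta+\cos\omega_d\Theta}. \tag{11}$$

*(b) Let $\mathcal K\subset(0,\infty)$ be compact and contain none of $1/3,1/5,1/7,\dots$. There is $\zeta_0>0$ such that, whenever $\Omega\in\mathcal K$ and $0<c/(2m\omega_n)<\zeta_0$,*

$$P^\star(\omega/\pi)=P_{\rm zc}.$$

The competing schedules in (b) may be aperiodic, use partial braking, and contain arbitrarily dense bursts. Only their long-run rate is restricted.

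*Proof.* (a) The function

$$\Gamma(t)=\sum_{j\in\mathbb Z}(-1)^jh(|t-j\Theta|)$$

is continuous and even, and $\Gamma(t+\Theta)=-\Gamma(t)$. For odd $n$, its coefficient of $\cos n\omega t$ is

$$\frac4\Theta\int_0^\infty h(t)\cos n\omega t\,dt=\frac4\Theta\operatorname{Re}\frac1{c+iS(n\omega)}=\chi_n .$$

These coefficients are summable, so $\Gamma(t)=\sum_{n\ \rm odd}\chi_n\cos n\omega t$ and $\Gamma(0)=\chi$. Summing the geometric series that defines $\Gamma(0)$ gives the closed form in (11).

Let $x^*$ be the steady response to $F$ together with velocity jumps $-(-1)^jJ$ at the times $j\Theta$. Then $x^*(t+\Theta)=-x^*(t)$, and

$$v^*(t)=p(t)-J\sum_{j\Theta<t}(-1)^jh(t-j\Theta).$$

In particular, $v^*(0^+)=p(0)-J(1+\chi)/2$. Every event is complete when $J=2p(0)/(1+\chi)$. By the calculation leading to (6), each event adds the work $Jw(0)=2G/(1+\chi)$. This gives $P_{\rm zc}$.

The difference of two motions has zero velocity just after each event. Its position is multiplied by a fixed factor from one event to the next. This factor has modulus less than one, since a nonzero free response strictly loses energy. Convergence follows.

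(b) If $\omega=1$, then $G=0$ and Theorem 2 proves the claim. Otherwise $J\ne0$, and we scale $x$ and $F_0$ so that $J=1$. Below, $C$, $\kappa>0$ and all implied constants depend only on $\mathcal K$.

*Step 1: Reduction to one half-period.* Take $\eta(t)=x^*(t)-x^*(-t)$, and write $\tilde v(t)=v^*(-t)$. Then

$$s=v^*+\tilde v=(1+\chi)\cos\omega t-\Gamma(t) \tag{12}$$

is continuous, so Lemma 2 applies. Between zero crossings, $\ddot\eta+\eta=2F-cv^*+c\tilde v$. Equation (3) therefore becomes

$$Fv+\dot H=Fs+c\tilde v^2-c(v-v^*)^2 .$$

Consider an arbitrary motion with $N$ events in $I=[-\Theta/2,\Theta/2)$. Let $\|\cdot\|$ be the $L^2(I)$ norm, and define

$$y=v-v^*,\qquad d_j=\tfrac12(1+J_j^2)-J_js(t_j),\qquad D=c\|y\|^2+\sum_jd_j .$$

By (4), $\Delta H_j\le\frac12-d_j$. For $x=x^*$ equality holds, $N=1$, $D=0$, and $H$ has period $\Theta$. Hence $\int_I(Fs+c\tilde v^2)\,dt=\Theta P_{\rm zc}-\frac12$. For the arbitrary motion, (5) now gives

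$$\int_IFv\,dt+[H]_I\le\Theta P_{\rm zc}+\frac{N-1}{2}-D, \tag{13}$$

where $[H]_I$ is the increment of $H$ across $I$.

The symmetry $x(t)\mapsto-x(t+\Theta)$ carries (13) to every half-period. If always $D\ge0$, summation gives $P\le P_{\rm zc}+(\nu-1/\Theta)/2$ for every schedule of rate $\nu$, which proves (b). It remains to show that $D\ge0$. This is clear for $N=0$, so assume $N\ge1$.

*Step 2: The contribution of one event.* For odd $n\ge3$, the hypothesis on $\mathcal K$ gives $|S(n\omega)|\ge\kappa n$. Thus

$$\chi_n=\frac{4c}{\Theta n^2\omega^2}+O(c/n^4).$$

By (12), $s(t)=\cos\omega t+\sum_{n\ \rm odd}\chi_n(\cos\omega t-\cos n\omega t)$, in which the term $n=1$ vanishes. We use $|\cos\omega t-\cos n\omega t|\le n^2\omega^2t^2/2$ and the triangular-wave series

$$\sum_{n\ \rm odd}\frac{4\cos n\omega t}{\Theta n^2\omega^2}=\frac\Theta2-|t|,\qquad |t|\le\Theta .$$

These give $s(t)=\cos\omega t+c|t|+O(ct^2)$ on $I$. Consequently,

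$$d_j=\tfrac12|J_j-e^{i\omega t_j}|^2-cJ_j|t_j|+O(c|J_j|t_j^2).$$

Put $r_j=|t_j|+|J_j-1|$ and $R=\sum_jr_j$. Since $|\omega t_j|\le\pi/2$, we have $r_j\le C|J_j-e^{i\omega t_j}|$. For small $c$ it follows that

$$d_j\ge\kappa r_j^2-c|t_j| . \tag{14}$$

*Step 3: Two or more events.* Let $h_+$ be $h$ extended by zero to negative times. Let $\mathcal F$ be the two-dimensional space of solutions of $\ddot g+c\dot g+g=0$ on $I$. By superposition,

$$y=g+h_+(t)-\sum_jJ_jh_+(t-t_j)$$

for some $g\in\mathcal F$. The function $h_+$ is a unit step plus a Lipschitz function. Therefore

$$y=g-(N-1)h_+-\sum_jb_j+\rho,\qquad b_j=\mathbf 1_{t>t_j}-\mathbf 1_{t>0},\qquad\|\rho\|_\infty\le CR . \tag{15}$$

Because $h_+$ has a jump, its $L^1(I)$ distance from $\mathcal F$ is positive. By continuity and compactness, this distance is bounded below for $(c,\omega)\in[0,1]\times\mathcal K$. Since $\|b_j\|_{L^1}=|t_j|$, (15) implies

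$$N-1\le C(\|y\|+R).$$

Suppose $D<0$. By (14) and the Cauchy–Schwarz inequality, $\kappa R^2/N+c\|y\|^2<cR$. Thus $\|y\|^2<R<cN/\kappa$, and so $N-1\le C\sqrt c\,N$. For small $c$ this excludes $N\ge2$.

*Step 4: One event.* For $N=1$, (15) reads $y=f-b_1$ with $f=g+\rho$. Equivalence of norms on $\mathcal F$ gives $\|f\|_\infty\le C(\|f\|+R)$. Hence

$$\|y\|^2\ge\|f\|^2-2|t_1|\,\|f\|_\infty+|t_1|\ge|t_1|-CR^2 .$$

Combining this with (14) gives $D\ge(\kappa-Cc)R^2\ge0$ for small $c$. ∎

**Remark 3.** Replacing $\chi$ by $\chi_1$ in the formula for $P_{\rm zc}$ gives exactly $\bar P(\omega/\pi)$. The gap between the two therefore comes only from higher harmonics. Near $\Omega=1$, $\chi-\chi_1=O(c)$ uniformly, so $P_{\rm zc}=(1-O(c))\bar P(\omega/\pi)$. Zero-crossing braking thus maintains half of the passive peak power on an interval of width

$$(1+o(1))\sqrt{\frac{4c\,\omega_n}{\pi m}},$$

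using rate $(1+o(1))\omega_n/\pi$. This matches (10) asymptotically. At the excluded ratios $1/3,1/5,\dots$, a higher harmonic is resonant, $\chi\to\infty$, and the gain in (11) tends to zero.

### D. High Event Rates

For rational $\Omega$, let $q$ be the denominator of $(\Omega-1)/2$ in lowest terms. Define

$$\lambda(\Omega)=\begin{cases}\left(\dfrac{\sin(\pi/q)}{\pi/q}\right)^2,&\Omega\text{ rational},\\[2mm]1,&\Omega\text{ irrational}.\end{cases}$$

**Theorem 4.** *Fix $\Omega\ne1$. Let $c\to0$ and $\nu=\nu(c)$ with $c\nu\to0$. Assume that $\nu\to\infty$ if $\Omega$ is rational, and that $\nu$ is bounded away from zero if $\Omega$ is irrational. Then*

$$\lim\frac{P^\star(\nu)}{\bar P(\nu)}=\lim\frac{P^\star(\nu)}{2\nu G}=\lambda(\Omega).$$

*Proof.* Scale $x$, possibly by a negative factor, so that $\eta_0=\sin(\omega t)/\omega$ solves $\ddot\eta_0+\eta_0=F$. Then $G\to1$, and (9) gives $\bar P(\nu)/(2\nu)\to1$. In this proof, $C$ and implied constants depend only on $\omega$, and $c\le1$.

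*Step 1: A schedule of bursts.* The lower bound is trivial when $q=1$, so exclude that case in Steps 1 and 2. With braces denoting fractional part, choose an integer $\ell\ge1$ such that

$$L=\frac{2\pi}{\omega}\left\{\frac{\ell(1-\omega)}{2}\right\}>0,$$

and put

$$\Lambda=L+\ell\pi,\qquad M=\frac{\sin(\omega L/2)}{\omega L/2}.$$

Since $\omega\Lambda\equiv\ell\pi\pmod{2\pi}$, we have $\eta_0(t+\Lambda)=(-1)^\ell\eta_0(t)$. For rational $\omega$, choose $\ell$ so that $\omega L/2=\pi/q$, which gives $M^2=\lambda$. For irrational $\omega$, a sequence of choices gives $L\to0$, $\Lambda\to\infty$ and $M\to1$.

Set $N=\lfloor\nu\Lambda\rfloor-1$ and $\delta=L/N$. In the limits considered, we may assume that $N$ is large and $\delta\le1$. Brake completely at

$$t_j=-L/2+j\delta,\qquad j=0,\dots,N,$$

and repeat this burst with period $\Lambda$. The rate is $(N+1)/\Lambda\le\nu$.

To estimate its power, we construct a continuous comparison motion $y$ satisfying $\ddot y+y=F$ between events. Put $A=2M/\delta$. Within the burst, prescribe

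$$y(t_j)=-A+Mt_j .$$

On $[L/2,\Lambda-L/2]$, put $y=\eta_0-A\cos(t-L/2)$. Because $\eta_0(\pm L/2)=\pm ML/2$, these definitions join continuously and extend by $y(t+\Lambda)=(-1)^\ell y(t)$.

On each short interval, $Y=y+A$ has bounded endpoint values and satisfies $\ddot Y=F+A-Y$. The error bound for linear interpolation gives

$$\sup|Y|\le C+\frac{\delta^2}{8}\big(C+A+\sup|Y|\big),$$

so $Y=O(1)$ and $\ddot y=A+O(1)$. The mean velocity on the interval is $M$. Hence

$$\dot y(t_j^+)=O(\delta),\qquad\dot y(t_{j+1}^-)=2M+O(\delta),\qquad 0\le j<N. \tag{16}$$

At both ends of the long interval $|\dot y|\le1$, and everywhere $|\dot y|\le C/\delta$.

*Step 2: The lower bound.* Let $x$ be the actual damped motion under this schedule, and put $\mathcal E=\frac12(v-\dot y)^2+\frac12(x-y)^2$. Between events,

$$\dot{\mathcal E}=-cv(v-\dot y)\le c\dot y^2/4 .$$

At an event, the jump of $\mathcal E$ is $\frac12\dot y^2(t_j^+)-\frac12(v-\dot y)^2(t_j^-)$. Summing over $K$ periods and using (16) and $\mathcal E\ge0$ gives

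$$\sum_j(v-\dot y)^2(t_j^-)\le CK(1+c\Lambda/\delta^2)+2\mathcal E_0,$$

where $\mathcal E_0$ is the initial value. The brake alone harvests $\frac12\sum_jv^2(t_j^-)$. Apply the triangle inequality to the vector of pre-event velocities, use (16), and let $K\to\infty$. Since $\delta\le C/N$ and $N\le\nu\Lambda$, the result is

$$\sqrt{\frac{2\Lambda P}{N}}\ge2M-\frac C{\sqrt N}-\frac{C\Lambda}{L}\sqrt{c\nu}. \tag{17}$$

In the rational case, $L$ and $\Lambda$ are fixed, $N\to\infty$, and $N/(\nu\Lambda)\to1$. Thus $\liminf P^\star(\nu)/(2\nu)\ge\lambda$.

In the irrational case, first let $c\to0$ in (17) with $\ell$ fixed, and then follow the sequence with $L\to0$. Since $\nu$ is bounded away from zero, $N\to\infty$ and $N/(\nu\Lambda)\to1$ uniformly in $c$ in the second limit. The lower bound is therefore one. Theorem 2 supplies the matching upper bound.

*Step 3: A storage function for rational ratios.* Now put $M=\sin(\pi/q)/(\pi/q)$, allowing $q=1$. We show that

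$$P^\star(\nu)\le2M^2\nu+C, \tag{18}$$

which completes the proof. Define

$$\mu(\vartheta)=\max_{\ell\in\mathbb Z}(-1)^\ell\cos\big(\omega(\vartheta+\ell\pi)\big)=\max_{\ell\in\mathbb Z}\cos(\omega\vartheta+2\pi\ell/q).$$

This function is Lipschitz. The first expression shows that it has period $2\pi$, and the second shows that its mean is $M$. There is consequently a $2\pi$-periodic function $f$ with

$$f'=2(M-\mu).$$

Define $U(\rho e^{i\vartheta})=\rho f(\vartheta)$ on the complex plane. Then $U$ is globally Lipschitz. Away from the origin, its gradient is $e^{i\vartheta}(f+if')$, a Lipschitz function of $\vartheta$ alone.

Put

$$\sigma=\cos\omega t,\qquad z=x-\eta_0,\qquad u=v-\sigma,\qquad \xi=-(z+iu)e^{it}.$$

Between events $\dot\xi=icv\,e^{it}$, and at an event $\Delta\xi=iJ_je^{it_j}$. Take $\eta=2\eta_0$ in Lemma 2 and use the storage function $H+U(\xi)$. It is bounded below, since $H$ grows quadratically in the state and $|U|$ at most linearly. Between events,

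$$Fv+\dot H+\dot U\le2\sigma F-cv^2+Cc|v|\le2\sigma F+Cc, \tag{19}$$

and $\sigma F$ has mean zero.

*Step 4: The jumps.* By Lemma 1, on any finite horizon it suffices to consider complete events. Each satisfies

$$\Delta H+\Delta U\le C|J_j|-\tfrac12J_j^2\le C. \tag{20}$$

For an event other than the first, let $\delta_j=t_j-t_{j-1}$. We claim that

$$\Delta H+\Delta U\le2M^2+C\delta_j . \tag{21}$$

For fixed constants $\delta_0,C_1>0$, (20) proves the claim if $\delta_j\ge\delta_0$ or $|J_j|\le C_1\delta_j$. Consider the remaining case, and abbreviate $J=J_j$, $\delta=\delta_j$ and $z=z(t_j)$.

The mass starts from rest at a position $x_0$ at time $t_{j-1}$. Solving the linear equation over the short interval gives

$$J=-x_0\delta\,(1+O(\delta))+O(\delta),\qquad x(t_j)=x_0(1+O(\delta^2))+O(\delta^2).$$

Thus $J=-z\delta(1+O(\delta))+O(\delta)$. For $\delta_0$ small and $C_1$ large, $J$ and $z$ have opposite signs and $|z|\ge|J|/(4\delta)$.

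Let $\vartheta_0=t_j$ if $z<0$, and $\vartheta_0=t_j+\pi$ if $z>0$. Then

$$\Delta\xi=i|J|e^{i\vartheta_0},\qquad\sigma(t_j)J\le|J|\mu(\vartheta_0).$$

Along the segment joining the two values of $\xi$, we have $|u|\le|J|+1$. Its argument therefore differs from $\vartheta_0$ by at most $|u|/|z|\le4\delta(|J|+1)/|J|$. Integrating the gradient of $U$ along the segment gives

$$\Delta U\le|J|f'(\vartheta_0)+C\delta(|J|+1).$$

Combining this with (4) and the definition of $f'$ yields

$$\Delta H+\Delta U\le(2M+C\delta)|J|-\tfrac12J^2+C\delta\le2M^2+C\delta,$$

which proves (21).

Finally, $\sum_j\delta_j\le T$ on $[0,T]$. Integrating (19) and summing the jumps gives

$$\int_0^TFv\,dt\le2M^2N(T)+CT+C',$$

where $C'$ depends only on $\omega$ and the initial state. Equation (2) now gives (18). ∎

## V. Results

### A. A Budget of Two Events per Cycle

The example in [7] has $m=1$ kg, $c=2$ N s/m, $k=100$ N/m, $F_0=1$ N and $\omega=8$ rad/s. The table evaluates (9) and (11) for this example and for smaller damping. Its entries come from the closed forms, not from simulation.

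| $c$ (N s/m) | $P_{\rm pas}$ (mW) | $P_{\rm zc}$ (mW) | $\bar P(\omega/\pi)$ (mW) | Gain per event |
|---|---|---|---|---|
| $2$ | 41.2 | 132.0 | 136.5 | $1.03\,G$ |
| $0.2$ | 4.9 | 230.7 | 232.6 | $1.80\,G$ |
| $\to0$ | 0 | 251.5 | 251.5 | $2\,G$ |

For the original parameters, zero-crossing braking multiplies the passive power by $3.2$. No schedule with the same budget can improve on it by more than $3.5\%$. This comparison uses only Theorems 2 and 3(a), so it does not require the small-damping hypothesis of Theorem 3(b).

### B. Dependence on the Frequency Ratio

Theorem 4 gives the following limiting fractions of the power bound.

| $\Omega$ | $1/3$ | $1/2$ | $4/5$ | $2$ | $3$ | irrational |
|---|---|---|---|---|---|---|
| $q$ | 3 | 4 | 10 | 2 | 1 | — |
| $\lambda(\Omega)$ | 0.684 | 0.811 | 0.968 | 0.405 | 0 | 1 |

The proof explains this dependence. A burst holds the mass near a turning point, and an event is most valuable near a zero crossing of the force. At an irrational ratio, free oscillation brings these two instants arbitrarily close together. At a rational ratio, only $q$ relative phases are available, and the construction spreads each burst over a forcing phase of $2\pi/q$. Inequality (18) shows that no other schedule avoids this loss to leading order.

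The function $\lambda$ is discontinuous at every rational ratio. It describes a limit at fixed $\Omega$, and no uniformity in $\Omega$ is asserted.

## VI. Conclusion

For ideal regenerative braking of a harmonically forced linear oscillator, repetition can at most double the average gain per event relative to the single-event optimum. Off resonance, $N$ events approach $2N-1$ times that optimum as damping vanishes, unless $N\ge2$ and the frequency ratio is a ratio of two odd integers. A closed-form inequality limits power and bandwidth at every event rate. With two events per cycle, zero-crossing braking is exactly optimal for sufficiently small damping away from the ratios $1/3,1/5,\dots$. At the high rates covered by Theorem 4, the optimal gain per event is asymptotic to $2\lambda(\Omega)G$.

The damping threshold in Theorem 3(b) has not been computed. The exact value of $G_N$ for $N\ge2$ at positive damping off resonance, its limit at ratios of odd integers, and the optimal power when $c\nu$ stays of order one are also not determined here.
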